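# Two Neighbors and a Spanning Tree Suffice to Estimate the Fermat Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fermat distance is estimated by shortest paths in a graph built on the sample. Existing consistency results require the complete graph, or a number of neighbors per observation that grows at least like $\log n$. We study the union of the $k$-nearest neighbors (NN) graph and the minimum spanning tree, which Tan and Zang (2026) use for semi-supervised classification but do not analyze. In every intrinsic dimension $d\ge2$ and for fixed $k$, we prove that this graph recovers the Fermat distance, up to a universal constant, if and only if $k\ge2$. In fact, it suffices to add the second-neighbor edges of an arbitrarily small random fraction $p$ of the observations to the tree, for a total of about $(1+p)n$ edges. The convergence is uniform over all pairs and has stretched exponential tails. It includes the geodesic distance used by Isomap, and it yields an exponential risk bound for classification on the sparse graph. The proof shows that second-neighbor edges act as an enhancement of the critical percolation that underlies the spanning tree.

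**Key words**: continuum percolation; Fermat distance; minimum spanning tree; semi-supervised learning; sparse graphs.

## 1 Introduction

Unlabeled data help classification by revealing the geometry of the covariate distribution. The Fermat distance summarizes this geometry by making paths cheap where the density is high. It is estimated by shortest paths in a graph on the pooled sample, and the memory and time needed for the paths grow with the number of edges. It is therefore natural to ask how many neighbors an observation needs.

The established answer is of order $\log n$. With that many neighbors, the $k$-NN graph contains all optimal paths of the complete graph. With fixed $k$ it is disconnected, because some groups of $k+1$ observations have only each other as neighbors. Tan and Zang (2026) restore connectivity by adding the minimum spanning tree (MST). Their experiments use this graph with $k$ of order $n^{1/2}$. Their theory covers only the complete graph, and they leave other graphs open.

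We show that adding the tree changes the answer from order $\log n$ to two. Neither ingredient works alone. A tree cannot approximate a metric of dimension $d\ge2$, and simulations indicate that the planar 2-NN graph does not even have a giant component (Häggström and Meester, 1996). Our contributions are as follows.

- We determine the exact threshold. For every power $\alpha\ge1$, every $d\ge2$ and every fixed $k\ge2$, the estimator converges uniformly to a constant multiple of the Fermat distance. The constant does not depend on the manifold or the density. For $k=1$, no normalization gives consistency.
- We prove the same convergence when only a random fraction $p>0$ of the observations is joined to its neighbors. Thus no graph with $n-1$ edges works, while about $(1+p)n$ edges suffice.
- We bound the probability of a uniform error $\epsilon$ by $\exp(-\theta n^{1/(d+\alpha+2)})$. This gives an exponential bound on the excess risk within clusters for the classifier computed on the sparse graph.

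Section 1.1 reviews related work. Section 2 gives the model and the lower bound, and Section 3 defines the estimator and the classifier. The upper bounds are in Section 4, followed by a discussion in Section 5. All proofs are in the Supplementary Material below.

### 1.1 Related Work

On the complete graph, the theory of the sample Fermat distance starts from Howard and Newman (1997) and is developed by Hwang et al. (2016), Groisman et al. (2022) and Fernández et al. (2023). The reduction to order $\log n$ neighbors is due to Groisman et al. (2022), Chu et al. (2020) and Little et al. (2022). It works by preserving the optimal paths, whereas we let the paths change and prove that the limit changes only by a constant. Classical results on geodesic and $k$-NN graph distances also use growing degrees (Bernstein et al., 2000; Alamgir and von Luxburg, 2012). Davis and Sethuraman (2019) ask what remains of such approximations for bounded $k$.

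At bounded average degree, shape theorems are known for several Poisson networks (Hirsch et al., 2015). Dubin et al. (2026) treat graph distances in the giant component of a random geometric graph on a manifold, by comparing small patches with Euclidean percolation. We use a patch comparison too. In our problem, however, no supercritical subgraph is given, the edge rule is not local, and every observation must be covered.

The closest work on connected networks is Aldous (2009). He shows that a planar network has linear route lengths if the edges that can be certified from inside a large square connect almost all of its points. He verifies this for the relative neighborhood graph and notes that the MST should not have linear route lengths. We borrow his certified subgraph. Proposition 1 proves a connectivity property of this kind for our graph, for all points and in all dimensions. Benjamini and Tassion (2017) prove a related statement for lattice graphs with independently added edges. Here the added edges are functions of the same points as the tree, and adding points can destroy them.

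Our proof uses the enhancement method of Aizenman and Grimmett (1991); see Franceschetti et al. (2010) for a continuum version. It also borrows the use of seeds from Grimmett and Marstrand (1990), repeated trials along an invasion from Chayes et al. (1985), and detours around bad blocks from Antal and Pisztora (1996).

## 2 Model and Lower Bound

### 2.1 Model and Data

We observe i.i.d. labeled pairs $\{(X_i,Y_i)\}_{i=1}^{n_\ell}$ with $Y_i\in\{0,1\}$, and independent unlabeled covariates $\{X_i\}_{i=n_\ell+1}^n$ with the same marginal law. The covariates have a density $f$ on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$. Write $|\cdot|$ for the Euclidean norm and $\eta(x)=P(Y=1\mid X=x)$. For $\alpha\ge1$, the Fermat distance is
$$
d_{\mathcal M,\alpha}=(\mu_{\alpha,d}\,\mathcal L_\alpha)^{1/\alpha},\qquad 
\mathcal L_\alpha(x,y)=\inf_\gamma\int_0^1\frac{|\gamma'(t)|}{f\{\gamma(t)\}^{(\alpha-1)/d}}\,dt .
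$$
The infimum is over paths in $\mathcal M$ from $x$ to $y$, and $\mu_{\alpha,d}>0$ is the constant of Howard and Newman (1997). With the convention $\mu_{1,d}=1$, the case $\alpha=1$ is the geodesic distance.

### 2.2 Assumptions and Lower Bound

- **(A1)** (Manifold Assumption) $\mathcal M$ is a compact, connected, smooth submanifold without boundary, $d\ge2$, and $f$ is continuous and positive.
- **(A2)** (Cluster Assumption) $\eta$ is continuous, and $|2\eta-1|>\epsilon_0>0$ on a closed set $\mathcal T\subset\mathcal M$, the union of the clusters.

Assumption (A2) is used only for classification. We first record that a tree is never enough, whatever its edge weights.

**Theorem 1.** *Under (A1), there is $c>0$ such that the following holds with probability at least $1-4e^{-cn}$. If $T$ is the path metric of any tree on $\{X_i\}_{i=1}^n$ with any nonnegative edge weights, then*
$$
\max_{i,j}\big|T(X_i,X_j)^{1/\alpha}-d_{\mathcal M,\alpha}(X_i,X_j)\big|\ge c .
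$$

The proof, in Section A, is an application of the classical four-point condition.

## 3 Semi-supervised Classification

### 3.1 Estimation of Fermat Distance

Fix an integer $k\ge1$ and $p\in[0,1]$. Mark each observation as *active* independently with probability $p$. For a finite marked set $\mathcal X$, let $G(\mathcal X)$ be the union of its Euclidean MST and the undirected edges from each active point to its $k$ nearest neighbors. For $p=1$ this is the graph $G_{k\text{-NM}}$ of Tan and Zang (2026).

The *cost* of a path is the sum of the $\alpha$-th powers of its edge lengths. For a graph $H$, let $T_H(u,v)$ be the infimum of the costs of paths from $u$ to $v$. With $G=G(\{X_i\}_{i=1}^n)$, the estimator is
$$
\hat d(X_i,X_j)=\big\{n^{(\alpha-1)/d}\,T_G(X_i,X_j)\big\}^{1/\alpha}.
$$

Every first-neighbor edge belongs to the MST. Hence $G$ is a tree if $k=1$ or $p=0$, and Theorem 1 applies. In general, each active point adds at most $k-1$ edges to the tree. Once $G$ is built, all distances from one observation can be computed in time $O(n\log n)$.

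### 3.2 Weighted NN Classifier

We use the weighted rule of Tan and Zang (2026). For an unlabeled observation $X_j$, let $X_{(1)},\dots,X_{(k_\ell)}$ be the $k_\ell$ labeled observations closest to it in $\hat d$. Set
$$
\hat h(X_j)=\mathbb 1\Big\{\sum_{i=1}^{k_\ell}w_iY_{(i)}>\tfrac12\Big\},\qquad 
w_i\propto\exp\{-\hat d(X_{(i)},X_j)/\sigma\},\quad \sum_iw_i=1 .
$$
The number of voters $k_\ell$ is unrelated to the graph parameter $k$.

## 4 Upper Bounds

The following theorem is our main result.

**Theorem 2.** *Let $\alpha\ge1$, $d\ge2$, $k\ge2$ and $p\in(0,1]$. There is a constant $c_*=c_*(\alpha,d,k,p)\in(0,\infty)$ with the following property. Under (A1), for every $\epsilon>0$ there are $\theta>0$ and $n_0$ such that, for all $n\ge n_0$,*
$$
P\Big(\max_{i,j\le n}\big|\hat d(X_i,X_j)-c_*\,d_{\mathcal M,\alpha}(X_i,X_j)\big|>\epsilon\Big)\le\exp\big(-\theta n^{1/(d+\alpha+2)}\big).
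$$

The proof is in Section E. By Theorems 1 and 2, the estimator is consistent up to scale exactly when $k\ge2$ and $p>0$. The factor $c_*$ does not affect the ranking of neighbors, and it only rescales an embedding by multidimensional scaling. For $\alpha=1$, we obtain consistent geodesic distances from fewer than $2n$ edges.

For the complete graph, Proposition 1 of Tan and Zang (2026) has an exponent of $n$ smaller than $1/\{\alpha(d+2\alpha)\}$. The exponent in Theorem 2 is larger whenever $\alpha\ge1.2$. For $\alpha\ge2$, it is also at least the complete-graph exponent $1/(d+2\alpha)$ of Hwang et al. (2016).

The difficulty is that an MST edge can depend on distant points. We handle this with two local graphs. Let $\mathcal X\subset\mathbb R^d$ be a marked set, let $W$ be a cube, and put $b(S)=\operatorname{dist}(S,W^c)$. Let $G^+(W)=G(\mathcal X\cap W)$. Let $G^-(W)$ be the graph on $\mathcal X\cap W$ with the following edges $uv$:

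1. $u$ is active, $v$ is one of its $k$ nearest neighbors in $\mathcal X\cap W$, and $|u-v|<b(\{u\})$;
2. $uv$ is the shortest pair between some $S\subset\mathcal X\cap W$ and $(\mathcal X\cap W)\setminus S$, and $|u-v|<b(S)$.

Whatever lies outside $W$, the true graph inside $W$ contains $G^-(W)$ and is contained in $G^+(W)$. In the next two propositions, $\mathcal X$ is a homogeneous marked Poisson process on $\mathbb R^d$, the parameters are as in Theorem 2, and $\Lambda(t)=[-t,t]^d$.

**Proposition 1.** *With probability tending to one as $N\to\infty$, all points of $\mathcal X\cap\Lambda(2N)$ lie in one component of $G^-(\Lambda(10N))$.*

The proof is in Section C, and its idea is as follows. Below the critical radius of continuum percolation, clusters are small and the MST connects each of them locally. Second-neighbor edges strictly lower the critical radius. So there is a radius at which the clusters are still small, but clusters and second-neighbor edges together percolate. The MST then attaches every other point to this percolating set.

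**Proposition 2.** *There are constants $\mu\in(0,\infty)$ and $M_1>2$ such that, for every $\varepsilon>0$, the following holds with probability tending to one as $N\to\infty$. With $W=\Lambda(M_1N)$, for all $u,v\in\mathcal X\cap\Lambda(2N)$,*
$$
\mu|u-v|-\varepsilon N\le T_{G^+(W)}(u,v)\le T_{G^-(W)}(u,v)\le\mu|u-v|+\varepsilon N .
$$

The proof is in Section D. This event depends only on the points in $W$, which allows us to transfer it to a curved manifold with a varying density.

Finally, let $h^*=\mathbb 1\{\eta>1/2\}$. For the unlabeled observation $X_n$ with unobserved label $Y_n$, the expected risk within clusters is $\mathcal R_{\mathcal T}(h)=P\{h(X_n)\ne Y_n,\ X_n\in\mathcal T\}$.

**Theorem 3.** *Assume (A1) and (A2), and fix $\alpha\ge1$, $k\ge2$, $p>0$ and $\sigma\in(0,\infty]$. There are $c,\theta>0$ and $n_0$ such that, for $n\ge n_0$, $n_\ell<n$ and $1\le k_\ell\le cn_\ell$,*
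$$
\mathcal R_{\mathcal T}(\hat h)-\mathcal R_{\mathcal T}(h^*)\le2\exp(-ck_\ell)+\exp\big(-\theta n^{1/(d+\alpha+2)}\big).
$$

The proof is in Section F. The constants depend on the distribution. If $k_\ell$ is proportional to $n_\ell$, the first term is exponential in the labeled sample size.

## 5 Discussion

The logarithmic number of neighbors in earlier work is needed to connect a pure $k$-NN graph. Once the MST is present, it is not needed to recover the geometry, and any positive density of second-neighbor edges suffices.

Our results are asymptotic. The constants from the enhancement argument are poor, so we do not claim that $k=2$ is the best choice at practical sample sizes. We also do not claim that the exponent in Theorem 2 is optimal. It would be interesting to know how $c_*$ behaves as $p\to0$, and how fast $p$ may decrease with $n$.

# Supplementary Material

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $B(x,t)$ is a closed ball. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$. We discard the null event that two pairwise distances coincide.

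## A Proof of Theorem 1

Near a point of $\mathcal M$, the metric $\mathcal L_\alpha$ is asymptotically a multiple of a Euclidean metric. Take the consecutive corners $x_1,\dots,x_4$ of a small square in normal coordinates, and write $\Delta_{ij}=d_{\mathcal M,\alpha}(x_i,x_j)^\alpha$. Then, for some $c'>0$,
$$
\Delta_{13}+\Delta_{24}>\max(\Delta_{12}+\Delta_{34},\ \Delta_{14}+\Delta_{23})+4c' .
$$
This persists on small neighborhoods of the four points. All four neighborhoods contain observations with probability at least $1-4e^{-cn}$.

Every tree metric satisfies $T_{13}+T_{24}\le\max(T_{12}+T_{34},T_{14}+T_{23})$. Hence $|T-d_{\mathcal M,\alpha}^\alpha|>c'$ for some pair of observations. Since $d_{\mathcal M,\alpha}$ is bounded, the claim follows. ∎

## B Preliminaries

### B.1 The graphs

We use two standard rules for the MST. By the *cut rule*, the shortest pair between a set and its complement is an edge. By the *cycle rule*, $uv$ is an edge if and only if no chain with all steps shorter than $|u-v|$ joins $u$ to $v$.

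It follows that an edge of $G(\mathcal X)$ survives the deletion of points other than its ends. It also follows that $G^-(W)$ increases with $W$, and that for finite $\mathcal X$,
$$
G^-(W)\subset G(\mathcal X)|_W\subset G^+(W). \tag{B.1}
$$
For a Poisson process on $\mathbb R^d$, put $G_\infty=\bigcup_WG^-(W)$. This graph consists of the neighbor edges and the shortest pairs leaving finite sets. So its law is invariant under isometries, and (B.1) holds with $G_\infty$ in the middle.

The *diamond* of $uv$ is the set of $w$ for which the triangle $uvw$ has angles below $45^\circ$ at both $u$ and $v$. All the graphs above have the following property.

**(D)** The diamond of an edge contains fewer than $k$ vertices.

Indeed, if both angles are below $60^\circ$, then $uv$ is the strictly longest side of the triangle. One such $w$ excludes $uv$ from the MST, and $k$ of them exclude it from the neighbor edges.

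The diamond is convex and contains the ball of radius $|u-v|/4$ about the midpoint. By homothety,
$$
\text{for } w\in[u,v]\text{ and }0<s\le|u-v|,\text{ the diamond contains a ball of radius } s/4\text{ inside }B(w,s). \tag{B.2}
$$

### B.2 Continuum percolation

An *$r$-cluster* is a component of the graph that joins points at distance at most $r$. Let $\lambda_c\in(0,\infty)$ be the critical intensity for $r=1$. For a Poisson process of intensity $\lambda$ in dimension $d\ge2$, we use the following known results.

**(P1)** If $\lambda r^d<\lambda_c$, an $r$-cluster of diameter at least $t$ meets $\Lambda(1)$ with probability at most $Ce^{-ct}$ (Penrose, 2003, Chapter 10; Ziesche, 2018).

**(P2)** If $\lambda r^d>\lambda_c$, there is almost surely an infinite $r$-cluster. For fixed $a>0$, the process restricted to $\Lambda(t)$ has two $r$-clusters of diameter at least $at$ with probability at most $Ce^{-ct}$ (Penrose and Pisztora, 1996; Penrose, 2003, Chapter 10).

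For the Mecke equation and the formula for the derivative in the intensity, see Last and Penrose (2017, Chapters 4 and 19).

### B.3 Blocks

The *$L$-blocks* are the cubes $Q_z=Lz+\Lambda(L/2)$, $z\in\mathbb Z^d$, with enlargements $Q_z^+=Lz+\Lambda(2L)$. Two blocks are adjacent if they touch.

Suppose that each block is *bad* with probability at most $q$, and that its status depends only on the randomness in $Lz+\Lambda(ML)$. There are at most $C^j$ connected sets of $j$ blocks that contain a given block. Each has at least $\beta j$ bad blocks with probability at most $2^jq^{c\beta j}$, where $c=c(d,M)$. So for $\beta>0$ and $q\le q_0(d,M,\beta)$, and for all $t\ge1$,
$$
P\big(\text{some connected set of } j\ge t\text{ blocks contains }Q_z\text{ and at least }\beta j\text{ bad blocks}\big)\le e^{-t}. \tag{B.3}
$$

Let $\mathcal C$ be a finite connected component of bad blocks. Its *hull* $U(\mathcal C)$ is the union of its blocks together with the bounded components of the complement of that union. Two hulls are nested or disjoint. Every axis-parallel line that meets the hull meets $\mathcal C$. So, by the Loomis–Whitney inequality, the hull has at most $(\#\mathcal C)^{d/(d-1)}$ blocks.

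Let $\partial\mathcal C$ be the set of blocks outside the hull that touch it. These blocks are not bad, they cover the boundary of the hull, and there are at most $3^d\#\mathcal C$ of them. Moreover, $\partial\mathcal C$ is connected (Deuschel and Pisztora, 1996, Lemma 2.1; Timár, 2013).

## C Proof of Proposition 1

### C.1 Connections below the critical intensity

Suppose that an active point $v$ has at most two other points in $B(v,3/2)$. We call the edges from $v$ to those points the *bridges* of $v$. Since $k\ge2$, bridges are neighbor edges.

Let $S,S'$ be cubes inside a cube $V$. Let $\Gamma$ be the graph on the points in $V$ that consists of all pairs at distance at most 1, and of the bridges of points at distance more than 2 from $S\cup S'\cup V^c$.

Let $J(V,S,S')$ be the following event: either $S$ and $S'$ touch, or a path of $\Gamma$ with vertices outside $S\cup S'$ starts within distance 1 of $S$ and ends within distance 1 of $S'$. This event depends only on the process in $V\setminus(S\cup S')$.

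**Lemma 1.** *There are $\lambda\in(0,\lambda_c)$ and $h_0>0$, depending only on $d$ and $p$, such that for every $\varepsilon>0$ there are $m\in h_0\mathbb N$ and $L_0$ with the following property. Let $V$ have side $5L$ with $L\ge L_0$. Let $S,S'\subset V$ have sides at least $m$ and centers at distance at least $L/2$ from $V^c$. Suppose that all three cubes are unions of cells of a grid of mesh $h_0$. Then, at intensity $\lambda$, $P\{J(V,S,S')\}\ge1-\varepsilon$.*

*Proof.* Put $\vartheta=1/(100\sqrt d)$ and $R=h_0\sqrt d$, where $h_0$ is large in terms of $d$. The constants below depend only on $d$ and $p$. We may assume that $S$ and $S'$ do not touch. Let $S_0,S_0'$ be the cubes of side $m-8R$ with the same centers as $S,S'$.

Let $\omega$ be a Poisson process on $V$ with intensity $2\lambda_c$ on $S\cup S'$ and $\zeta\in[\lambda_c/2,2\lambda_c]$ elsewhere. Let its points be active with probability $s$. Let $F(\omega)$ be the indicator that $\Gamma$ connects $S_0$ to $S_0'$, and put $\Theta(\zeta,s)=EF$. Then $F=1$ implies $J$, and $\Theta$ increases in $s$. We claim that
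$$
\partial_\zeta\Theta\le C\,\partial_s\Theta\qquad\text{for } s\in[p/4,p/2]. \tag{C.1}
$$

*Step 1: Reduction to a local estimate.* Call $x\in\omega$ *essential* if $F(\omega)=1$ and $F(\omega\setminus\{x\})=0$. Call it *pivotal* if changing its mark changes $F$. The derivative formula, the Mecke equation and Russo's formula give
$$
\partial_\zeta\Theta\le\zeta^{-1}E\#\{\text{essential points outside }S\cup S'\},\qquad\partial_s\Theta=E\#\{\text{pivotal points}\}.
$$
Deleting a point destroys no edge between other points. So all essential points lie on any given connecting path with the fewest edges. Such a path has at most two vertices in any set of diameter 1. Hence a cell contains at most $C$ essential points.

Fix a cell of $V$ not contained in $S\cup S'$, and take its center as the origin. Let $\mathcal E$ be the event that it contains an essential point. By summation over cells, (C.1) follows from
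$$
P(\mathcal E)\le C\,P\{B(0,3R)\text{ contains a pivotal point}\}. \tag{C.2}
$$

Let $F_0\le F$ be the connection indicator after the bridges of all points in $B(0,3R)$ are suppressed. At most $C$ points in this ball have at most two other points within distance $3/2$. Condition on all positions and on all marks except theirs. If $F\ne F_0$ is then possible, $F$ is a nonconstant function of these marks, so some assignment of them has a pivotal point. Each assignment has probability at least $(p/4)^C$. Thus $P(F\ne F_0)$ is bounded by the right side of (C.2). It remains to prove
$$
P(\mathcal E\cap\{F_0=1\})\le C\,P(F\ne F_0). \tag{C.3}
$$

*Step 2: Cutting the path.* On $\mathcal E\cap\{F_0=1\}$, take a connecting path with the fewest edges in the suppressed graph. It passes through an essential point $x$ with $|x|\le R/2$. Removing $x$ leaves two arms, which we traverse towards $x$. They start outside $B(0,3R)$. Vertices on different arms are more than 1 apart, and all steps with an end in $B(0,2R)$ have length at most 1.

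Call a vertex a *record* if its norm is smaller than that of all earlier vertices on its arm. Each arm has a record with norm in every interval $(t-1,t]\subset[R-2,R+2]$. Hence there are records on different arms with norms in this range that differ by at most $1/2$. Order all records by norm. Between these two records, inclusive, there are two consecutive ones on different arms. Call them $a$ and $b$, with
$$
|b|<|a|\le|b|+\tfrac12 .
$$
Stop the arms at $a$ and $b$. All other vertices of the stopped arms then have norm at least $|a|$. Color the arm of $a$ red and the arm of $b$ blue.

*Step 3: Extending the arms.* Let $\hat a=a/|a|$ and $\hat b=b/|b|$. They differ because $|a-b|>1$. Write
$$
\hat a=e'+\chi e,\qquad\hat b=e'-\chi e,
$$
where $|e|=1$, $\chi>0$ and $e'=(\hat a+\hat b)/2\perp e$. Put $\tau=1-\vartheta^2$ and $i_0=\lfloor|b|\rfloor$, and define
$$
a_i=a-i\tau\hat a+i\vartheta e,\qquad b_i=b-i\tau\hat b-i\vartheta e,\qquad0\le i\le i_0 .
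$$
For large $R$, we have $a_i\cdot e\ge i\vartheta$, $|a_i|\ge\vartheta R/2$ and $|a_{i_0}|\le2\vartheta R$. The same holds for $b_i$, with $-e$ in place of $e$.

The new red sites are $a_1,\dots,a_{i_0}$, then at most $CR$ points along the segment from $a_{i_0}$ to $2.4e$ with steps at most $1/2$, and then $1.5e$ and $0.6e$. The new blue sites are defined symmetrically and end at $-0.6e$. We claim the following.

(a) Consecutive sites of one color, starting from $a$ or $b$, are within distance $1-c$.

(b) The only other sites or arm vertices within distance $1.7$ of $0.6e$ are $1.5e$ and $-0.6e$.

(c) A red and a blue point, at least one of them new, are at distance at least $1+c$.

(d) Every new site is the center of a ball of radius $c$ in $V$.

Claim (a) follows from $|a_{i+1}-a_i|^2\le\tau^2+\vartheta^2<1$. Claim (b) follows from $|a_i|,|b_i|\ge\vartheta R/2$ and from the $e$-coordinates of the other sites. For (d), note that $V\supset B(0,h_0/2)$ and $2\vartheta R=h_0/50$. Since $V$ is convex and contains $a$ and $B(a_{i_0},1)$, it contains $B(a_i,1/i_0)$ for $i\ge1$, and likewise for $b_i$.

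For (c), first let $i+j\ge1$. We have
$$
a_i-b_j=\big[\{|a|+|b|-(i+j)\tau\}\chi+(i+j)\vartheta\big]e+\{|a|-|b|+(j-i)\tau\}e'.
$$
If $\chi>\vartheta/2$, the coefficient of $e$ is at least $(|a|+|b|)\vartheta/2\ge2$. Suppose that $\chi\le\vartheta/2$. Put $g_1=(|a|+|b|)\chi$ and $g_2=(|a|-|b|)|e'|\le1/2$. Then $g_1^2+g_2^2=|a-b|^2>1$, so $g_1>\sqrt3/2$. The coefficient of $e$ is at least $g_1+\vartheta/2$. Since $|a|-|b|\le1/2$, the second term has norm at least $g_2-\vartheta^2$. Therefore
$$
|a_i-b_j|^2\ge g_1^2+g_1\vartheta+g_2^2-\vartheta^2\ge1+\vartheta/2 .
$$

Next let $w\ne b$ be a vertex of the blue arm, so that $|w|\ge|a|$ and $|w-a|>1$. For $i\ge2$, we have $|a_i|\le|a|-1.9$. For $i=1$, put $t=\tau/|a|$. Then
$$
|(a-\tau\hat a)-w|^2=(1-t)|a-w|^2+t(|w|^2-|a|^2)+\tau^2\ge1.9,
$$
so $|a_1-w|>1.3$. The same argument applies to $b_j$ and the red arm.

The remaining red sites are far from both arms. Except for $0.6e$, which is covered by (b), they have $e$-coordinate at least $1.5$, whereas all blue sites have nonpositive $e$-coordinate. The blue case is symmetric. This proves (c).

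*Step 4: The probability of the modification.* Let $V_0=V\cap B(0,2R)$, and let $\xi_0$ be the set of vertices of the stopped arms in $V_0$. Then $\#\xi_0\le C$. Replace $\omega\cap V_0$ by $\xi_0$ together with one active point very near each new site. By (a)–(d), the tolerance can be a fixed constant.

The unsuppressed bridges do not depend on the points in $V_0$. So before the new points are added we have $F_0=0$, because $x$ has been deleted. By (c), each new chain is adjacent only to the arm of its own color, so $F_0=0$ afterwards too. By (a) and (b), a bridge of the point near $0.6e$ joins the two colors, so $F=1$. The new configuration thus belongs to
$$
\mathcal E'=\{F\ne F_0,\ \#(\omega\cap V_0)\le C'\}
$$
for a constant $C'$.

Let $\omega'$ be an independent copy of $\omega\cap V_0$. With probability at least $c$, it consists exactly of suitable new points. Hence
$$
cP(\mathcal E\cap\{F_0=1\})\le E\sum_{\xi\subset\omega\cap V_0}\mathbb 1\{(\omega\setminus V_0)\cup\xi\cup\omega'\in\mathcal E'\}=E\big[2^{\#(\omega\cap V_0)}\mathbb 1_{\mathcal E'}\big]\le2^{C'}P(F\ne F_0).
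$$
The equality holds by the Mecke equation: both sides equal $\sum_j\frac1{j!}\int P(\omega\cup\{x_1,\dots,x_j\}\in\mathcal E')$, where the integral is against the $j$-fold marked intensity on $V_0$. This proves (C.3), and hence (C.1).

*Step 5: Conclusion.* Put $\Delta=\min\{\lambda_c/2,\,p/(8C)\}$, with $C$ from (C.1), and put $\lambda=\lambda_c-\Delta$. Integrating (C.1) along a segment gives
$$
\Theta(\lambda,p)\ge\Theta(\lambda,p/2)\ge\Theta(\lambda_c+\Delta,p/4)\ge\Theta(\lambda_c+\Delta,0).
$$
Without bridges, the connection event is increasing. So the last term is at least the probability that one 1-cluster of a homogeneous process of intensity $\lambda_c+\Delta$ in $V$ meets both $S_0$ and $S_0'$.

Extend this process to $\mathbb R^d$. For large $m$, each of $S_0,S_0'$ meets an infinite cluster with probability at least $1-\varepsilon/3$. For large $L$, each then meets a cluster of the process in $V$ of diameter at least $L/4$. By (P2), two distinct such clusters exist with probability at most $\varepsilon/3$. ∎

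### C.2 Seeds

Propositions 1 and 2 are invariant under scaling, so from now on we use the intensity $\lambda$ of Lemma 1. Fix $\delta_0\in(0,1/2)$ such that $r=1+\delta_0$ satisfies $\lambda r^d<\lambda_c$. Let $\Gamma_r$ be the graph of all bridges and all pairs at distance at most $r$.

Call a box *full* if each of its locations is within $\delta_0$ of a point of $\mathcal X$ in the box. The points of a full box are connected in $\Gamma_r$. If $S$ and $S'$ are full and $J(V,S,S')$ holds, then $\Gamma_r$ connects them inside $V$.

Take a small $\varepsilon$, the corresponding $m$ from Lemma 1, and a large multiple $L$ of $m$. Divide each $L$-block into cubes of side $m$. If $Q_z$ contains full cubes, choose one uniformly at random and call it the *seed* $S_z$. Put $V_z=Lz+\Lambda(5L/2)$. Call $Q_z$ *open* if it and all adjacent blocks $Q_{z'}$ have seeds, and all the events $J(V_z,S_z,S_{z'})$ hold.

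Let $Z$ be the binomial number of full cubes in a block. Consider the planted law, under which we first choose a cube uniformly and then condition it to be full. This law has density $Z/EZ$ with respect to the true joint law of the configuration and the seed. So the two laws are within $E|Z/EZ-1|$ in total variation, which tends to zero as $L\to\infty$. Under the planted law, the process outside the chosen cubes is Poisson, and Lemma 1 applies. Hence a block is open with probability at least $1-3^d\varepsilon-o(1)$.

Openness has a fixed range of dependence. By Liggett et al. (1997), if its probability is close enough to one, it dominates independent site percolation of any prescribed density below one. We may therefore fix $\varepsilon$, $m$ and $L$ so that the following statements hold.

- The bound (B.3) applies to the non-open blocks with $\beta=1/2$.
- With probability at least $3/4$, the block $Q_{3e_1}$ starts an infinite path of open blocks with steps $e_1$ or $e_2$.
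- With probability at least $3/4$, the seed $S_{3e_1}$ exists and $J(V_{2e_1},Q_0,S_{3e_1})$ holds.

Put $g=\lfloor\sqrt N\rfloor$. Let $\mathcal O$ be the intersection of the last two events, with the infinite path replaced by a path of $g$ steps. Then $P(\mathcal O)\ge1/2$. This event does not depend on the process in $Q_0$ or in the half-space $\{x_1<-L/2\}$.

### C.3 Attaching every point

Let $\mathcal F_t$ be generated by the marked process in $\Lambda(t)$ and the seed choices of the blocks contained in $\Lambda(t)$. Fix $x\in\mathcal X\cap\Lambda(2N)$ and $t\in[2N,3N]$, and put $W=\Lambda(t+1/2)$. A *trial* at $t$ succeeds if the following three events occur.

*(i) The component of $x$ in $G^-(W)$ contains a point outside $\Lambda(t)$.* Given $\mathcal F_t$, this has probability at least $c$. To see this, grow a set $S$ from $\{x\}$ by repeatedly adding the nearest remaining point of $\mathcal X\cap\Lambda(t)$. Stop when no such point is at distance less than $b(S)$.

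The final set $S$ is $\mathcal F_t$-measurable. Take $u\in S$ with $b(\{u\})=b(S)\ge1/2$. The ball $B(u,b(S))$ touches $\partial W$, so it contains an open ball of radius $1/4$ in $W\setminus\Lambda(t)$. This small ball contains a point of $\mathcal X$ with conditional probability $c$.

If it does, run the same procedure in $\mathcal X\cap W$. The procedure makes the same choices until it selects a point outside $\Lambda(t)$, and it does so at the latest when it has reached $S$. Every edge it uses is shorter than the current value of $b$, and so belongs to $G^-(W)$.

On (i), choose a location $y\in\partial W$ within $1/2$ of the point that was found. By symmetry, suppose that $y$ lies on the face with outer normal $e_1$. Let $Q$ be the first block met by the ray $y+\mathbb R_+e_1$ that is contained in $\{x_1\ge t+1/2\}$.

*(ii) The block $Q$ is full, and so is the box obtained by extending $Q$ back to the hyperplane $\{x_1=t+1/2\}$.* Given $\mathcal F_{t+1/2}$, this has probability at least $c$, since $L$ is fixed. It connects the point found in (i) to $Q$ in $\Gamma_r$.

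*(iii) The translate of $\mathcal O$ from $Q_0$ to $Q$ occurs.* Given $\mathcal F_{t+1/2}$ and (ii), this has probability at least $1/2$.

The outcome of the trial is $\mathcal F_{t+w}$-measurable, where $w=(g+10)L+1$. So we can make at least $c\sqrt N$ successive trials, each with conditional success probability at least $c$. The expected number of points of $\mathcal X\cap\Lambda(2N)$ without a successful trial is at most $CN^de^{-c\sqrt N}$. Hence, w.h.p., every such point is connected in $G^-(\Lambda(4N))\cup\Gamma_r$ to the seed of a block that starts an oriented open path of $g$ steps. These connections lie in $\Lambda(4N)$.

Declare the non-open blocks in $\Lambda(6N)$ bad. By (B.3), w.h.p. every bad component has at most $(\log N)^2$ blocks. An open path whose consecutive blocks share a face cannot cross a bad component, and our paths are too long to lie in a hull. So their starting blocks lie outside all hulls. Join the centers of two starting blocks by a segment, and bypass each maximal hull $U(\mathcal C)$ along $\partial\mathcal C$. This gives a connected chain of open blocks. Therefore $\mathcal X\cap\Lambda(2N)$ is connected by edges of $G^-(\Lambda(4N))$ and edges of $\Gamma_r$ inside $\Lambda(6N)$.

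The bridges among these edges belong to $G^-(\Lambda(10N))$. By (P1), w.h.p. every $r$-cluster that meets $\Lambda(6N)$ lies in $\Lambda(7N)$. For a nonempty proper subset of such a cluster, the shortest pair leaving the subset has length at most $r$. That pair stays in the cluster and is an edge of $G^-(\Lambda(10N))$. So each such cluster is connected in $G^-(\Lambda(10N))$, which proves Proposition 1. ∎

## D Proof of Proposition 2

### D.1 Two lemmas on paths

In this subsection, $\mathcal X$ is a Poisson process whose intensity takes values in $[\lambda/2,2\lambda]$ on its domain. Put $\kappa=d/(d+\alpha+2)$.

**Lemma 2.** *There is $c_0>0$ such that the following holds with probability at least $1-CN^d2^{-N}$. Every self-avoiding path through points of $\mathcal X$ that starts in $\Lambda(2N)$ and has Euclidean length $l\ge N$ has cost at least $c_0l$.*

*Proof.* Choose $a\in(0,1)$ with $2\lambda e\int e^{-|x|/a}dx\le1/2$. By the Mecke equation and the bound $\mathbb 1\{l\le aj\}\le e^{j-l/a}$, the expected number of self-avoiding $j$-step paths from $\Lambda(2N)$ of length at most $aj$ is at most $CN^d2^{-j}$. Sum over $j\ge N$. Outside the resulting event, a path of length $l\ge N$ has $j\le l/a$ steps. By Jensen's inequality, its cost is at least $l^\alpha/j^{\alpha-1}\ge a^{\alpha-1}l$. ∎

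The next lemma will be used three times. Fix $A\ge2$, and let $H$ be a random graph on $\mathcal X\cap\Lambda(3AN)$ that satisfies (D) and the following condition.

**(H)** With probability at least $1-e^{-cN}$, no component of $H$ is contained in $\Lambda(2AN)$.

The graph $G^-(\Lambda(3AN))$ qualifies. Indeed, suppose that every ball of radius $N/4$ in $\Lambda(3AN)$ is occupied. Then the shortest pair leaving any nonempty $S\subset\mathcal X\cap\Lambda(2AN)$ has length at most $N<b(S)$.

Suppose that each $L$-block meeting $\Lambda(2AN)$ is declared good or bad according to the process in $Lz+\Lambda(ML)$, and is bad with probability at most $q$. Suppose also that good blocks satisfy:

- **(G1)** Every ball of radius $L/20$ in $Q_z^+$ contains at least $k$ points.
- **(G2)** $T_H(u,v)\le KL$ for all $u,v\in\mathcal X\cap Q_z^+$.

By (B.2), an edge with property (D) that meets a good block is shorter than $L/5$. Call a polygonal curve *admissible* if it joins two points of $\mathcal X$, lies in $\Lambda(AN)$, and has length at most $AN$.

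**Lemma 3.** *Let $\varepsilon\in(0,1]$, and let $q$ be sufficiently small in terms of $d,A,M,\varepsilon$ only. For fixed $K,L$ and large $N$, the following holds with probability at least $1-\exp(-cN^\kappa)$. Every admissible curve from $u$ to $v$ has $m\le\varepsilon N/L$ non-overlapping subarcs, covered by good blocks, whose endpoints $x_j,y_j$ satisfy*
$$
\sum_{j=1}^m|x_j-y_j|\ge|u-v|-\varepsilon N. \tag{D.1}
$$
*Moreover, for any $x_j',y_j'\in\mathcal X$ within distance $L$ of $x_j,y_j$ respectively,*
$$
T_H(u,v)\le\sum_{j=1}^mT_H(x_j',y_j')+(K+1)\varepsilon N. \tag{D.2}
$$

*Proof.* Let $\beta\le1/2$ be small in terms of $d,A,\varepsilon$, and let $q\le q_0(d,M,\beta)$. Put $t=c_1N^\kappa$, with $c_1$ chosen below. Outside an event of probability $\exp(-cN^\kappa)$, the event in (H) holds together with the following three statements.

1. Every connected set of $j\ge t$ blocks contains fewer than $\beta j$ bad blocks. In particular, bad components have fewer than $t$ blocks.
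2. Every connected set of at most $t^{d/(d-1)}$ blocks that meets $\Lambda(2AN)$ contains at most $C_2t^{d/(d-1)}$ points, where $C_2=C_2(d,\lambda,L)$.
3. Every edge of $H$ that meets $\Lambda(2AN)$ has length at most $4t^{1/d}$.

Statement 1 follows from (B.3). Statement 2 follows from the Poisson tail bound and the count of connected sets. Statement 3 follows from (D) and (B.2), because some ball of radius $t^{1/d}$ in $\Lambda(3AN)$ contains fewer than $k$ points with probability at most $CN^de^{-ct}$.

Consider a hull $U(\mathcal C)$ that meets $\Lambda(AN)$. By (G1), (G2) and the connectivity of $\partial\mathcal C$,
$$
T_H(y,y')\le3^dKL\,\#\mathcal C\quad\text{for all points } y,y'\text{ in the enlarged blocks of }\partial\mathcal C. \tag{D.3}
$$
From any point of $\mathcal X$ in the hull, follow a self-avoiding path of $H$ until an edge meets the boundary of the hull. That edge ends in an enlarged block of $\partial\mathcal C$. Since $d/(d-1)+\alpha/d\le1/\kappa$, statements 2 and 3 bound the cost of this path by
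$$
Ct^{d/(d-1)+\alpha/d}\le Ct^{1/\kappa}\le\varepsilon N/4, \tag{D.4}
$$
provided that $c_1$ is small.

Now let $\gamma$ be admissible. If $\gamma$ lies in one hull, take $m=0$. Then (D.1) holds because the hull has diameter $O(t)$, and (D.2) follows from (D.3) and (D.4).

Otherwise, $\gamma$ meets $\mathcal C$ whenever it meets $U(\mathcal C)$. The blocks met by $\gamma$ are contained in a connected set of $\lceil C_3N/L\rceil$ blocks, where $C_3=C_3(d,A)$. Add the bad components met by $\gamma$ to this set, and apply statement 1. The total size of these components is then at most $4\beta C_3N/L$.

Follow $\gamma$. On reaching a maximal hull, skip to the last time at which $\gamma$ is in that hull. The closures of the remaining parts are the required subarcs. They are covered by good blocks, and there are at most $1+4\beta C_3N/L$ of them. Each skip has displacement at most $\sqrt d\,L\,\#\mathcal C$, which gives (D.1) for small $\beta$. For (D.2), bridge each skip by (D.3). At $u$ and $v$, use (D.4) if the point is in a hull, and (G2) otherwise. ∎

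### D.2 The time constant

Let $\mathcal X$ again be homogeneous with intensity $\lambda$. Take $A=4\sqrt d$, $M=10$ and $\varepsilon=1$, and put $M_0=3A$. By Proposition 1, we can choose $L$ and then $K$ so that, with probability at least $1-q$, a block satisfies (G1) and satisfies (G2) for the graph $G^-(Lz+\Lambda(10L))$.

Apply Lemma 3 to $H=G^-(\Lambda(M_0N))$ and the segment $[u,v]$. Divide each subarc into pieces of length at most $L/2$, and replace each division point by a point of $\mathcal X$ within $L/20$. By (G2), each piece costs at most $KL$. We obtain a constant $K_0$ such that, for large $N$,
$$
P\big\{T_{G^-(\Lambda(M_0N))}(u,v)\le K_0N\text{ for all }u,v\in\mathcal X\cap\Lambda(2N)\big\}\ge1-\exp(-cN^\kappa). \tag{D.5}
$$

For $x,y\in\mathbb R^d$, let $T(x,y)$ be the $T_{G_\infty}$-distance between the points of $\mathcal X$ nearest to them. This is a stationary pseudometric, and (D.5) gives $ET(0,e_1)<\infty$. By Kingman's subadditive theorem and ergodicity, $T(0,je_1)/j$ converges almost surely to a constant $\mu<\infty$. Lemma 2 gives $\mu\ge c_0$.

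By invariance under isometries and (D.5), $T(Nx,Ny)/N\to\mu|x-y|$ in probability for all fixed $x,y$. Apply this to a finite $\delta$-net of $\Lambda(2)$, and apply (D.5) at scale $\delta N$ around each rescaled net point. Letting $\delta\to0$ yields
$$
N^{-1}\max_{u,v\in\mathcal X\cap\Lambda(2N)}\big|T_{G_\infty}(u,v)-\mu|u-v|\big|\to0\quad\text{in probability}. \tag{D.6}
$$

Set $K_1=4\sqrt d\,\mu+1$, $A_1=3+K_1/c_0$ and $M_1=3A_1$. From now on, $A=A_1$. On the event of Lemma 2,
$$
\text{every self-avoiding path that starts in }\Lambda(2N)\text{ and costs at most }K_1N\text{ is admissible}. \tag{D.7}
$$

### D.3 Removing the dependence on distant points

Let $W=\Lambda(M_1N)$ and $\varepsilon\in(0,1]$. We claim that, w.h.p., every admissible path $\pi$ of $G^+(W)$, with ends $u$ and $v$, satisfies
$$
T_{G^-(W)}(u,v)\le\operatorname{cost}(\pi)+(K_0+1)\varepsilon N. \tag{D.8}
$$
The reason is that an edge is uncertain only if its length is exceptional, and such edges are rare enough to be bypassed.

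Let $\psi(r,t)$ be the probability that $\mathcal X\cap\Lambda(t)$ has two $r$-clusters of diameter at least $t/4$. Put
$$
I_j=\{r>0:\ \psi(r,t)>t^{-d-1}\text{ for some integer }t\ge j\}.
$$
These sets decrease in $j$. By (P1) and (P2), their intersection contains at most the critical radius $(\lambda_c/\lambda)^{1/d}$.

Call a block good if it satisfies (G1), the translate of the event in (D.5) at scale $L$ holds, and no two points of $Q_z^+$ have their distance in $I_j$. Choose $L$ and then $j$ so large that Lemma 3 applies with $H=G^-(W)$, $M=M_0$ and $K=K_0$.

Put $t=\lfloor N\rfloor$. Consider pairs $x,y\in\mathcal X$ with $x\in\Lambda(A_1N)$, $r=|x-y|\le L$ and $r\notin I_j$. Call such a pair *exceptional* if $(\mathcal X\setminus\{x,y\})\cap(x+\Lambda(t))$ has two $r$-clusters of diameter at least $t/4$. By the Mecke equation, the expected number of exceptional pairs is at most $CN^dt^{-d-1}$. So w.h.p. there are none.

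On this event, every pair $x,y$ as above that is an edge of $G^+(W)$ is an edge of $G^-(W)$. This is clear for a neighbor edge. For an MST edge, let $S_x$ and $S_y$ be the components of $x$ and $y$ in $\mathcal X\cap W$ under steps shorter than $r$. They are distinct by the cycle rule, and $xy$ is the shortest pair leaving each of them. If both reached outside $x+\Lambda(t)$, the pair would be exceptional. So one of them lies in $x+\Lambda(t)$, far from $W^c$, and $xy$ belongs to $G^-(W)$.

Now apply Lemma 3 to $\pi$. Let $x_i'$ and $y_i'$ be the first and last vertices on the $i$-th subarc. If the subarc contains no vertex, it lies in one short edge, and we take $x_i'=y_i'$ to be an end of that edge. Every edge between $x_i'$ and $y_i'$ meets a good block. So its length is less than $L/5$ and is not in $I_j$, and the edge belongs to $G^-(W)$. Thus (D.2) gives (D.8).

By (D.6) and (D.7), a nearly optimal self-avoiding path of $G_\infty$ between points of $\Lambda(2N)$ is admissible. It is also a path of $G^+(W)$. So (D.8) gives the upper bound of Proposition 2, after $\varepsilon$ is adjusted. An optimal path of $G^+(W)$ is then admissible too, and (D.8) gives
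$$
T_{G_\infty}(u,v)\le T_{G^-(W)}(u,v)\le T_{G^+(W)}(u,v)+(K_0+1)\varepsilon N .
$$
Together with (D.6), this is the lower bound. ∎

## E Proof of Theorem 2

A Poisson variable of mean $n$ equals $n$ with probability at least $c/\sqrt n$. So it suffices to prove the bound for a Poisson sample of intensity $nf$, with the same normalization. Put
$$
\nu=\lambda^{(\alpha-1)/d}\mu,\qquad T_n=n^{(\alpha-1)/d}T_G .
$$
Fix a small $\varepsilon\le1/20$. We choose $L$, then $\delta\le\varepsilon$, and then $\rho\le1$, all independently of $n$. The constants $C$ in this section do not depend on these four parameters.

**Step 1: Local coordinates.** Near $x\in\mathcal M$, write the manifold as a graph $\Phi(z)=x+(z,\varphi(z))$ over its tangent space. Put $a=\{nf(x)/\lambda\}^{1/d}$ and $N=a\rho$. Let $\mathcal X$ be the set of $z\in\Lambda(3A_1N)$ such that $\Phi(z/a)$ is an observation. Let $H$ be the graph that $G$ induces on $\mathcal X$, with costs measured in these flat coordinates.

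Given $\delta$, the following statements hold for small $\rho$, uniformly in $x$.

- The intensity of $\mathcal X$ lies between $(1-\delta)\lambda$ and $(1+\delta)\lambda$.
- We have $|z-z'|\le a|\Phi(z/a)-\Phi(z'/a)|\le(1+\delta)|z-z'|$, and $\Phi$ changes the angles of triangles by less than $15^\circ$.
- Points of $\mathcal M$ outside the patch $\Phi(\Lambda(3A_1\rho))$ are at distance at least $\rho$ from $\Phi(\Lambda((3A_1-1)\rho))$.

The angle bound and the $60^\circ$ argument in Section B.1 show that $H$ satisfies (D).

With probability at least $1-e^{-cn}$, every ball of radius $\varepsilon\rho$ centered on $\mathcal M$ contains at least $k+1$ observations. On this event, all edges of $G$ have length at most $3\varepsilon\rho$. For MST edges, this uses the cycle rule and the connectedness of $\mathcal M$. Since $G$ is connected, $H$ satisfies (H).

**Step 2: Good blocks.** Put $W_z=Lz+\Lambda(M_1L)$. Call $Q_z$ good if the following three conditions hold.

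1. Every ball of radius $\varepsilon L$ in $Q_z^+$ contains at least $k$ points.
2. The translate of the event of Proposition 2 holds at scale $L$ with tolerance $\varepsilon$.
3. Among the pairwise distances of $\mathcal X\cap W_z$ and the distances from its points to $W_z^c$, any two differ by a factor greater than $1+\delta$.

At constant intensity $\lambda$, the first two conditions have probability tending to one as $L\to\infty$. For fixed $L$, the third has probability tending to one as $\delta\to0$. Changing the intensity by at most $\delta\lambda$ changes the law in $W_z$ by at most $\delta\lambda(2M_1L)^d$ in total variation. So we can choose $L$ and then $\delta$ to make the probability of a bad block as small as Lemma 3 requires with $M=M_1$.

By condition 3, the comparisons of distances that define $G^\pm(W_z)$ have the same outcome in the ambient metric. Moreover, for large $n$, the rescaled ambient distance from $u\in W_z$ to any observation outside $W_z$ is at least $\operatorname{dist}(u,W_z^c)$. So the argument for (B.1) gives, for a good block,
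$$
G^-(W_z)\subset H|_{W_z}\subset G^+(W_z). \tag{E.1}
$$
In particular, (G1) and (G2) hold with $K=K_1$. We now work on the events of Lemmas 2 and 3.

**Step 3: Distances in a patch.** Let $u,v\in\mathcal X\cap\Lambda(2N)$, and apply Lemma 3 to the segment $[u,v]$. Divide the subarcs into at most $CN/L$ pieces of length at most $L/2$. Replace each division point by a point of $\mathcal X$ within $\varepsilon L$. By (E.1) and condition 2, the ends of a piece of length $l$ are joined at cost at most $\mu l+C\varepsilon L$. So (D.2) gives
$$
T_H(u,v)\le\mu|u-v|+C\varepsilon N .
$$

Conversely, let $\pi$ be a self-avoiding path of $H$ from $u$ to $v$ with cost at most $\mu|u-v|$. By (D.7), it is admissible. On each subarc given by Lemma 3, cut the part between the first and last vertices into pieces. Make the cuts at vertices, so that each piece has length between $L/2$ and $L$, except possibly a shorter last piece. There are at most $CN/L$ pieces.

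Each piece lies in the enlargement of a good block. By (E.1) and condition 2, its cost is at least $\mu$ times its displacement, minus $\varepsilon L$. Summing, and using (D.1) and $mL\le\varepsilon N$, gives
$$
\operatorname{cost}(\pi)\ge\mu|u-v|-C\varepsilon N .
$$
This bound therefore holds for every path of $H$ from $u$ to $v$.

We have $n^{(\alpha-1)/d}a^{-\alpha}=\{\lambda/f(x)\}^{(\alpha-1)/d}/a$. Also, as $\rho\to0$, uniformly in $x$ and in $u,v\in\Lambda(2N)$,
$$
\mathcal L_\alpha\{\Phi(u/a),\Phi(v/a)\}=f(x)^{-(\alpha-1)/d}|u-v|/a+o(\rho).
$$
Since $N^\kappa\asymp n^{1/(d+\alpha+2)}$, the following holds for small fixed $\rho$ with probability at least $1-\exp(-cn^{1/(d+\alpha+2)})$. For all observations $y,y'\in B(x,\rho)$, and every path $\pi$ of $G$ between them with vertices in $B(x,\rho)$,
$$
T_n(y,y')\le\nu\mathcal L_\alpha(y,y')+C\varepsilon\rho,\qquad 
n^{(\alpha-1)/d}\operatorname{cost}(\pi)\ge\nu\mathcal L_\alpha(y,y')-C\varepsilon\rho. \tag{E.2}
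$$

**Step 4: Global distances.** Require (E.2) for all $x$ in a finite $\rho/4$-net of $\mathcal M$. By (A1), $\mathcal L_\alpha$ is comparable to the ambient distance. Let $y,y'$ be any two observations.

A nearly minimizing curve for $\mathcal L_\alpha(y,y')$ has length at most $C$. Cut it into at most $C/\rho$ arcs of length at most $\rho/4$, and replace the cut points by observations within $\varepsilon\rho$. The first part of (E.2) gives
$$
T_n(y,y')\le\nu\mathcal L_\alpha(y,y')+C\varepsilon .
$$

For the lower bound, follow an optimal path of $G$. Cut it each time it first reaches a vertex at distance at least $\rho/4$ from the previous cut. Edges have length at most $3\varepsilon\rho$, so each piece lies in one of the balls $B(x,\rho)$. The ends of each piece but the last are at $\mathcal L_\alpha$-distance at least $\rho/C$. The second part of (E.2) and the triangle inequality give
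$$
T_n(y,y')\ge(\nu-C\varepsilon)\mathcal L_\alpha(y,y')-C\varepsilon .
$$

Thus $\max|T_n-\nu\mathcal L_\alpha|\le C\varepsilon$ with the required probability. Since $|s^{1/\alpha}-t^{1/\alpha}|\le|s-t|^{1/\alpha}$ and $\varepsilon$ is arbitrary, the theorem follows with $c_*=(\nu/\mu_{\alpha,d})^{1/\alpha}$. ∎

## F Proof of Theorem 3

Write $d_*=c_*d_{\mathcal M,\alpha}$. Choose $\rho>0$ such that $|\eta(x)-\eta(x')|\le\epsilon_0/4$ whenever $d_*(x,x')\le3\rho$. By (A1), $\pi_0=\inf_xP\{d_*(X,x)\le\rho\}>0$. Let $k_\ell\le\pi_0n_\ell/2$.

By the Chernoff bound, at least $k_\ell$ labeled points lie within $d_*$-distance $\rho$ of $X_n$, except with probability $e^{-\pi_0n_\ell/8}\le e^{-k_\ell/4}$. By Theorem 2, $\max|\hat d-d_*|\le\rho$, except with probability $\exp(-\theta n^{1/(d+\alpha+2)})$.

On both events, every voter is within $\hat d$-distance $2\rho$ of $X_n$, and hence within $d_*$-distance $3\rho$. If $X_n\in\mathcal T$, each $\eta(X_{(i)})-1/2$ then has the sign of $\eta(X_n)-1/2$ and modulus at least $\epsilon_0/4$. Also, $\sum_iw_i^2\le\max_iw_i\le e^{2\rho/\sigma}/k_\ell$.

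Given all covariates and marks, the labels are independent. By Hoeffding's inequality, $\hat h(X_n)\ne h^*(X_n)$ with conditional probability at most $e^{-ck_\ell}$. The excess risk is at most $P\{\hat h(X_n)\ne h^*(X_n),\ X_n\in\mathcal T\}$, so the theorem follows. ∎
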